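# Conjugate methods for split variational inclusion problems: strong convergence without boundedness and a sharp power-law threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Ma proved that an inertial conjugate method converges strongly to the minimum-norm solution of a solvable split variational inclusion problem in real Hilbert spaces. They assumed that the iterates are bounded, that the conjugate parameter $\omega_n$ tends to zero, and that the weight $\nu_n$ of the conjugate direction is asymptotically proportional to the regularization parameter $b_n$. For the same iteration, we replace these three assumptions by
$$0\le\omega_n\le1-\gamma_n,\qquad \nu_n=o\big(\gamma_n\sqrt{b_n+\gamma_n^2}\big),$$
where $\gamma_n$ is nonincreasing and $b_n=O(\gamma_n)$. Thus $\omega_n$ may tend to one. The condition is sharp for the power laws $b_n\propto n^{-\beta}$, $\nu_n\propto n^{-\alpha}$, $1-\omega_n\propto n^{-p}$ with $\alpha>0$ and $0<p<\beta\le1$. Convergence then holds for all solvable problems and all initial stepsizes if and only if $\alpha>p+\min\{p,\beta/2\}$, except that the case of equality with $\beta=1$, $p\ge1/2$ is left open. We also give a projection variant that admits all $\omega_n\ge0$. Without inertia and with the Fletcher–Reeves parameter, it is exactly the minimal-error conjugate gradient method on affine split feasibility problems. Without inertia and with all cuts retained, it solves polyhedral split feasibility and split minimization problems in finitely many steps.

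**Keywords:** split variational inclusion problem; conjugate direction; strong convergence; sharp threshold; finite termination

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C25

## 1. Introduction

A set-valued operator $G$ on a real Hilbert space is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Gx$ and $v\in Gy$. It is *maximal* if it has no proper monotone extension. In that case the resolvent $J_\kappa^G=(I+\kappa G)^{-1}$ is single-valued and everywhere defined for each $\kappa>0$.

Let $G_1,G_2$ be maximal monotone operators on real Hilbert spaces $\chi_1,\chi_2$, and let $A:\chi_1\to\chi_2$ be bounded and linear. The split variational inclusion problem (SVIP) asks for a point of
$$S=\{x\in\chi_1:\ 0\in G_1x,\ 0\in G_2(Ax)\}.\tag{1.1}$$
It originates in the work of Censor, Gibali and Reich [7] and Moudafi [14]. The basic method, due to Byrne et al. [5], is
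$$x_{n+1}=J_\kappa^{G_1}\big(x_n-\ell A^*(I-J_\kappa^{G_2})Ax_n\big),\qquad 0<\ell<2/\|A\|^2.\tag{1.2}$$

Chuang and Lin [8] added a conjugate direction, a device that Iiduka and Yamada [13] had used for optimization over fixed point sets. At the current point $\varphi_n$ it reads
$$\Gamma_n=-A^*(I-J_{\kappa_n}^{G_2})A\varphi_n+\omega_n\Gamma_{n-1}.\tag{1.3}$$
It enters the step with a weight $\nu_n$, next to a Tikhonov term with parameter $b_n$. Zhang and Ma [23] introduced inertia and a stepsize that does not require $\|A\|$. Their method is Algorithm 1 below. Their main result [23, Theorem 3.1] gives strong convergence to the minimum-norm solution under the usual conditions on $b_n$ and on the inertia, together with
$$\{x_n\}\text{ is bounded},\qquad \omega_n\to0,\qquad \nu_n/b_n\to t>0.\tag{1.4}$$

The first hypothesis in (1.4) cannot be checked before the method is run. The second makes (1.3) lose its memory, whereas classical conjugate gradient parameters may stay near one or exceed it. Both also appear in [8].

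Strongly convergent methods that use neither $\|A\|$ nor conjugate directions are well known [18,19]. Abubakar et al. [1] use conjugate-like directions in a different, CQ-type scheme. Recent work on anchored iterations gives norm rates under Hölder error bounds [3]. It also allows momentum tending to one, when the cocoercivity constant is known and a residual-difference correction is added [22]. We know of no result that identifies how much memory the direction (1.3) can carry.

**Question:** Which conjugate parameters give strong convergence for every solvable SVIP when boundedness is not assumed? Can the direction be used in a way that admits the classical conjugate gradient parameter?

Our contributions are the following.

- We prove strong convergence of Algorithm 1 under a condition much weaker than (1.4), which allows $\omega_n\to1$ (Theorem 3.1). The key is an estimate for the energy stored in $\Gamma_n$.
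- For power-law parameters with $0<p<\beta\le1$, as in the abstract, we show that this condition is necessary, apart from the borderline case stated there. Beyond the threshold the iterates can be unbounded (Theorem 3.2).
- We turn the conjugate direction into a cut, and then every $\omega_n\ge0$ is admissible (Theorem 3.3). Without inertia, the resulting method attains the conjugate gradient error on affine feasibility problems if the Fletcher–Reeves parameter is used. It terminates on polyhedral feasibility and minimization problems if all cuts are kept (Corollaries 4.1 and 4.2).

Section 2 collects the tools, and Section 3 contains the convergence and divergence theorems. Applications, examples and conclusions follow in Sections 4–6.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $P_C$ for the projection onto a nonempty closed convex set $C$, and $t_+=\max\{t,0\}$. If $S\ne\emptyset$, then $S$ is closed and convex, and $z=P_S0$ satisfies
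$$\langle z,z-x\rangle\le0\qquad(x\in S).\tag{2.1}$$

**Lemma 2.1.** [4] Let $G$ be maximal monotone and $\kappa>0$.

(a) Both $J_\kappa^G$ and $I-J_\kappa^G$ are firmly nonexpansive. Moreover $x-J_\kappa^Gx\in\kappa G(J_\kappa^Gx)$, and the fixed points of $J^G_\kappa$ are the zeros of $G$.

(b) The graph of $G$ is sequentially weak–strong closed. In particular, if $\kappa_n\ge\kappa$, $v_n\rightharpoonup v$ and $v_n-J_{\kappa_n}^Gv_n\to0$, then $0\in Gv$.

Given $\kappa_n>0$, put $R_n=(I-J_{\kappa_n}^{G_2})A$ and $F_n=A^*R_n$. By Lemma 2.1(a),
$$\|R_nx-R_ny\|\le\|A\|\|x-y\|,\qquad \langle F_nx,x-z\rangle\ge\|R_nx\|^2.\tag{2.2}$$

**Lemma 2.2.** [20] Let $V_n\ge0$ and $V_{n+1}\le(1-a_n)V_n+a_n\sigma_n$ for large $n$, where $a_n\in(0,1]$, $\sum a_n=\infty$ and $\limsup\sigma_n\le0$. Then $V_n\to0$.

**Lemma 2.3.** (Craig's method [9,10]) Let $\mathcal R$ be a bounded linear operator between Hilbert spaces, let $T=\mathcal R^*\mathcal R$, and fix $z$. Set $x_1=0$, $\Gamma_0=0$ and $\omega_1=0$. As long as $r_n=\mathcal R(x_n-z)\neq0$, put
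$$\omega_n=\frac{\|r_n\|^2}{\|r_{n-1}\|^2}\ \ (n\ge2),\qquad \Gamma_n=-\mathcal R^*r_n+\omega_n\Gamma_{n-1},\qquad x_{n+1}=x_n+\frac{\|r_n\|^2}{\|\Gamma_n\|^2}\Gamma_n .$$
Then $\Gamma_n\ne0$, and both $\{r_1,\dots,r_{n+1}\}$ and $\{\Gamma_1,\dots,\Gamma_n\}$ are orthogonal families. Furthermore,
$$\|x_{n+1}-z\|=\min\{\|\pi(T)z\|:\ \pi\text{ a polynomial},\ \deg\pi\le n,\ \pi(0)=1\}.\tag{2.3}$$

The next fact is classical.

**Lemma 2.4.** A family of nonzero vectors in $\mathbb R^d$ with pairwise nonpositive inner products has at most $2d$ members.

*Proof.* Fix one member $v$ and project the others onto $v^\perp$. The projections have pairwise nonpositive inner products, and at most one of them is zero. Apply induction on $d$. □

## 3. Strong convergence

We use the following assumptions.

**(a1)** $S\ne\emptyset$. We write $z=P_S0$.

**(a2)** $G_1,G_2$ are maximal monotone, $A$ is bounded and linear, and $\kappa_n\ge\kappa>0$.

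**(a3)** $b_n\in(0,1]$, $b_n\to0$, $\sum b_n=\infty$, and $0\le\tau_n=o(b_n)$.

### 3.1. The method of Zhang and Ma

**Algorithm 1** [23]

**Step 0.** Choose $x_0,x_1\in\chi_1$, $\ell_1>0$, $\delta\in(0,1)$, and $\phi_n\ge1$ with $\Phi=\prod\phi_n<\infty$. Set $\Gamma_0=0$.

**Step 1.** Choose $\omega_n$, $\nu_n\ge0$, and $\theta_n\in[0,1)$ with $\theta_n\|x_n-x_{n-1}\|\le\tau_n$. Compute
$$\begin{aligned}
\varphi_n&=x_n+\theta_n(x_n-x_{n-1}),\qquad \Gamma_n=-F_n\varphi_n+\omega_n\Gamma_{n-1},\\
y_n&=J_{\kappa_n}^{G_1}\big((1-b_n\ell_n)\varphi_n-\ell_nF_n\varphi_n+\nu_n\Gamma_n\big).
\end{aligned}$$
With $t_n=\langle F_n\varphi_n-F_ny_n,\varphi_n-y_n\rangle$, set
$$\ell_{n+1}=\begin{cases}\min\{\delta\|\varphi_n-y_n\|^2/t_n,\ \phi_n\ell_n\},&t_n>0,\\ \phi_n\ell_n,&\text{otherwise.}\end{cases}$$

**Step 2.** Compute
$$L_n=\varphi_n-y_n-\ell_n(F_n\varphi_n-F_ny_n),\qquad \mu_n=\frac{\langle\varphi_n-y_n,L_n\rangle}{\|L_n\|^2},\qquad x_{n+1}=\varphi_n-\mu_nL_n,$$
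where $\mu_n=1$ if $L_n=0$.

**Remark 3.1.** Step 2 is a projection and contraction step in the sense of He [12]. We allow $\delta<1$, whereas [23] requires $\delta<1/2$. We omit the stopping test $y_n=\varphi_n$ of [23]. Because of the terms containing $b_n$ and $\nu_n$, this equality does not imply $y_n\in S$.

The assumption on the conjugate parameter is the following.

**(a4)** There is a nonincreasing sequence $\gamma_n\in(0,1]$ with $b_n=O(\gamma_n)$ and $0\le\omega_n\le1-\gamma_n$ for all large $n$.

Both $\omega_n$ and $\nu_n$ may depend on the iterates. We put
$$\eta_n=\frac{\nu_n}{\gamma_n\sqrt{b_n+\gamma_n^2}},\qquad \lambda_n=\mu_n\ell_nb_n,\qquad e_n=\|\varphi_n-z\|,$$
$$D_n=\|\varphi_n-y_n\|^2+\|R_n\varphi_n\|^2,\qquad d_n=\sqrt{D_n}+\tau_n .$$
In this subsection $c,c_0,c_1,M,M_0$ denote positive constants that depend only on $\|A\|,\delta,\ell_1,\Phi$. The three lemmas below assume (a1)–(a4).

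**Lemma 3.1.** For all large $n$, we have $\ell_n,\mu_n\in[c,M]$ and
$$c\|\varphi_n-y_n\|\le\|x_{n+1}-\varphi_n\|\le\|\varphi_n-y_n\|.$$

*Proof.* By (2.2), $F_n$ is $\|A\|^2$-Lipschitz. Hence $\min\{\ell_1,\delta/\|A\|^2\}\le\ell_n\le\ell_1\Phi$, with $\delta/0=\infty$. The sequence $\ell_n/\prod_{k<n}\phi_k$ is nonincreasing, so $\ell_n$ has a positive limit, as in [23, Lemma 3.1].

Since $\ell_{n+1}t_n\le\delta\|\varphi_n-y_n\|^2$ and $\ell_n/\ell_{n+1}\to1$, for large $n$ we obtain
$$\langle\varphi_n-y_n,L_n\rangle\ge\tfrac{1-\delta}2\|\varphi_n-y_n\|^2,\qquad \|L_n\|\le(1+\ell_1\Phi\|A\|^2)\|\varphi_n-y_n\|.$$
If $y_n\ne\varphi_n$, the claims follow from these bounds and the Cauchy–Schwarz inequality. Otherwise $\mu_n=1$ and $x_{n+1}=\varphi_n$. □

In particular, $\lambda_n/b_n$ eventually lies between two positive constants.

**Lemma 3.2.** For all large $n$,
$$\|x_{n+1}-z\|^2\le e_n^2-c_0D_n-2\lambda_n\langle\varphi_n,y_n-z\rangle+2\mu_n\nu_n\langle\Gamma_n,y_n-z\rangle.\tag{3.1}$$

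*Proof.* The definition of $y_n$ gives $L_n-\ell_nF_ny_n-b_n\ell_n\varphi_n+\nu_n\Gamma_n\in\kappa_nG_1y_n$. By monotonicity and (2.2),
$$\langle L_n,y_n-z\rangle\ge\ell_n\|R_ny_n\|^2+b_n\ell_n\langle\varphi_n,y_n-z\rangle-\nu_n\langle\Gamma_n,y_n-z\rangle .$$
The definition of $\mu_n$ gives
$$\|x_{n+1}-z\|^2=e_n^2-\|x_{n+1}-\varphi_n\|^2-2\mu_n\langle L_n,y_n-z\rangle .$$
Combine these two relations with Lemma 3.1 and the bound $\|R_n\varphi_n\|^2\le2\|R_ny_n\|^2+2\|A\|^2\|\varphi_n-y_n\|^2$. □

Adding a memory term to the squared distance is familiar from inertial methods [2]. The term suited to (1.3) is
$$W_n=\gamma_n\big(\|\Gamma_n\|^2+\langle\Gamma_n,x_{n+1}-z\rangle_+\big).$$

**Lemma 3.3.** For all large $n$,
$$W_n\le(1-\gamma_n/2)W_{n-1}+M_0d_n^2,\tag{3.2}$$
$$\nu_n\langle\Gamma_n,y_n-z\rangle\le2\eta_n\big(\gamma_nW_n+d_n^2+b_ne_n^2\big).\tag{3.3}$$

*Proof.* We have $\|F_n\varphi_n\|\le\|A\|d_n$, $\|x_{n+1}-\varphi_n\|\le d_n$ and $\|x_{n+1}-x_n\|\le d_n$. Convexity of the square gives
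$$\|\Gamma_n\|^2\le(1-\gamma_n)\|\Gamma_{n-1}\|^2+\|A\|^2d_n^2/\gamma_n .$$
Since $\langle F_n\varphi_n,\varphi_n-z\rangle\ge0$, we also have
$$\begin{aligned}
\langle\Gamma_n,x_{n+1}-z\rangle&\le\|A\|d_n^2+\omega_n\langle\Gamma_{n-1},x_n-z\rangle+\|\Gamma_{n-1}\|d_n\\
&\le\|A\|d_n^2+(1-\gamma_n)\langle\Gamma_{n-1},x_n-z\rangle_++\frac{\gamma_n}2\|\Gamma_{n-1}\|^2+\frac{d_n^2}{2\gamma_n}.
\end{aligned}$$
The last expression is nonnegative, so it also bounds the positive part of the left side. Add the two estimates, multiply by $\gamma_n$, and use $\gamma_n\le\gamma_{n-1}$. This proves (3.2) with $M_0=\|A\|^2+\|A\|+1/2$.

If $b_n\le\gamma_n^2$, then $\nu_n\le2\eta_n\gamma_n^2$. Since $\|y_n-x_{n+1}\|\le2d_n$,
$$\langle\Gamma_n,y_n-z\rangle\le\langle\Gamma_n,x_{n+1}-z\rangle_++\|\Gamma_n\|^2+d_n^2,$$
and (3.3) follows.

If $b_n>\gamma_n^2$, then $\nu_n\le2\eta_n\gamma_n\sqrt{b_n}$. Hence
$$\nu_n\|\Gamma_n\|\|y_n-z\|\le\eta_n\big(\gamma_n^2\|\Gamma_n\|^2+b_n\|y_n-z\|^2\big)\le\eta_n\big(\gamma_nW_n+2b_ne_n^2+2d_n^2\big),$$
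which again gives (3.3). □

**Theorem 3.1.** Assume (a1)–(a4). There is $\eta_*>0$, depending only on $\|A\|,\delta,\ell_1,\Phi$, such that the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $z=P_S0$ whenever $\limsup\eta_n<\eta_*$. In particular, it does so for every $A$ if
$$\nu_n=o\big(\gamma_n\sqrt{b_n+\gamma_n^2}\big).\tag{3.4}$$

*Proof.* All inequalities below hold for large $n$.

***Part 1. A Lyapunov inequality.*** Put
$$\varepsilon=\frac{c_0}{8M_0},\qquad V_n=\|x_n-z\|^2+\varepsilon W_{n-1},\qquad E_n=D_n+\gamma_nW_{n-1},\qquad \zeta_n=\langle z,z-\varphi_n\rangle .$$
By (a3), $d_n^2\le2D_n+o(b_n)$ and
$$e_n^2\le\|x_n-z\|^2+2\tau_ne_n\le\|x_n-z\|^2+o(b_n)(1+e_n^2).$$
By Young's inequality and $\lambda_n^2=o(b_n)$,
$$\begin{aligned}
-2\lambda_n\langle\varphi_n,y_n-z\rangle&=-2\lambda_ne_n^2+2\lambda_n\zeta_n+2\lambda_n\langle\varphi_n,\varphi_n-y_n\rangle\\
&\le-2\lambda_ne_n^2+2\lambda_n\zeta_n+\tfrac{c_0}4D_n+o(b_n)(1+e_n^2).
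\end{aligned}$$
For bounded $\eta_n$, Lemma 3.3 yields
$$\varepsilon W_n\le\varepsilon W_{n-1}-\tfrac\varepsilon2\gamma_nW_{n-1}+\tfrac{c_0}4D_n+o(b_n),$$
$$2\mu_n\nu_n\langle\Gamma_n,y_n-z\rangle\le M\eta_n(E_n+\lambda_ne_n^2)+o(b_n).$$
Set $c_1=\frac14\min\{c_0,\varepsilon,1\}$ and $\eta_*=c_1/M$. Combining these estimates with (3.1), we get
$$V_{n+1}\le V_n-c_1E_n-\tfrac32\lambda_ne_n^2+2\lambda_n\zeta_n+o(b_n).$$

We have $e_n^2\ge\frac12\|x_n-z\|^2-\tau_n^2$ and $b_n=O(\gamma_n)$. So there is $k>0$ with $\frac{c_1}2E_n+\lambda_ne_n^2\ge kb_nV_n-o(b_n)$. Therefore
$$V_{n+1}\le(1-kb_n)V_n+\Theta_n+o(b_n),\qquad \Theta_n=2\lambda_n\zeta_n-\tfrac12\lambda_ne_n^2-\tfrac{c_1}2E_n.\tag{3.5}$$

***Part 2. We show that $\limsup\Theta_n/b_n\le0$.*** Suppose that $\Theta_n\ge\sigma b_n$ along a subsequence, for some $\sigma>0$. We work along this subsequence.

Since $\zeta_n\le\|z\|e_n$ and $\Theta_n>0$, we have $e_n\le4\|z\|$. The definition of $\Theta_n$ then gives
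$$E_n=O(b_n)\to0,\qquad \liminf\zeta_n>0.\tag{3.6}$$
Passing to a further subsequence, let $\varphi_n\rightharpoonup\bar x$. By (3.2),
$$\nu_n^2\|\Gamma_n\|^2\le2\eta_n^2\gamma_nW_n\le2\eta_n^2(\gamma_nW_{n-1}+M_0d_n^2)\to0 .$$

Let $v_n$ be the argument of the resolvent that defines $y_n$. Then $v_n-\varphi_n\to0$ and $v_n-y_n\to0$, so $0\in G_1\bar x$ by Lemma 2.1(b). Also $R_n\varphi_n\to0$ and $A\varphi_n\rightharpoonup A\bar x$, so $0\in G_2(A\bar x)$. By (2.1), $\zeta_n\to\langle z,z-\bar x\rangle\le0$. This contradicts (3.6).

***Part 3. Conclusion.*** By Part 2, Lemma 2.2 applies to (3.5). Hence $V_n\to0$, and so $x_n\to z$. □

**Corollary 3.1.** Under (a1)–(a3), Algorithm 1 converges strongly to $z$ in each of the following cases.

(a) $\omega_n\ge0$, $\limsup\omega_n<1$ and $\nu_n\to0$.

(b) $\nu_n=O(b_n)$ and $0\le\omega_n\le1-\gamma_n$, where $\gamma_n>0$ is nonincreasing and $\gamma_n/\sqrt{b_n}\to\infty$.

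*Proof.* In (a), take a small constant $\gamma_n$. In both cases (a4) holds and $\eta_n\le\nu_n/\gamma_n^2\to0$. □

**Remark 3.2.** Case (a) already contains [23, Theorem 3.1] for nonnegative $\omega_n$. Negative values are covered as well if $|\omega_n|\le1-\gamma_n$ for large $n$ and $\nu_n=o(\gamma_n\sqrt{b_n})$. This holds under (1.4) with $\gamma_n=1/2$. For this variant, take $W_n=\gamma_n\|\Gamma_n\|^2$ and $\eta_n=\nu_n/(\gamma_n\sqrt{b_n})$, and use the second case in the proof of (3.3) for every $n$.

### 3.2. Sharpness

**Theorem 3.2.** Let $b_1,\nu_1,\gamma_1\in(0,1]$, $\alpha>0$ and $0<p<\beta\le1$. Put
$$b_n=b_1n^{-\beta},\qquad\nu_n=\nu_1n^{-\alpha},\qquad1-\omega_n=\gamma_n=\gamma_1n^{-p},\qquad\alpha_*=p+\min\{p,\beta/2\}.$$

(a) If $\alpha>\alpha_*$, then Algorithm 1 converges strongly to $z$ whenever (a1)–(a3) hold.

(b) Suppose that $\alpha<\alpha_*$, or that $\alpha=\alpha_*$ and $\min\{2p,\beta\}<1$. Take any $\delta\in(0,1)$, and let $\theta_n=0$ and $\kappa_n=\phi_n=1$. For every sufficiently small $\ell_1$, there are an SVIP with bounded linear $G_1,G_2$ and $S=\{0\}$, and a starting point, for which $\{x_n\}$ is unbounded.

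*Proof.* Assertion (a) follows from (3.4). We prove (b) in five parts, writing $\ell=\ell_1\le1$.

***Part 1. Problems on which the algorithm is linear.*** Let $\chi_1=\chi_2$ be the space of square-summable complex sequences, regarded as a real Hilbert space. For bounded real sequences $s_j,\xi_j$ with $0<s_j^2\le\delta$, let
$$A=\ell^{-1/2}I,\qquad G_1=\operatorname{diag}\big(i(\xi_j-s_j)\big),\qquad G_2=\operatorname{diag}(is_j).$$
The operators $G_1,G_2$ are bounded and skew, hence maximal monotone, and $S=\{0\}$.

On a coordinate with parameters $(s,\xi)$, the two resolvents and $\ell F_n$ act as multiplication by
$$J_1=\frac1{1+i(\xi-s)},\qquad J_2=\frac1{1+is},\qquad\Lambda=1-J_2,$$
respectively. Since $\operatorname{Re}\Lambda\le s^2\le\delta$, the stepsize rule gives $\ell_n=\ell$ for all $n$. Coordinatewise, $L_n=J_2(x_n-y_n)$ and $\operatorname{Re}J_2=|J_2|^2$. Hence $\mu_n=1$ for all $n$, and the coordinates evolve independently.

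Consider one coordinate, and put $q_n=\ell\Gamma_n/x_n$ as long as $x_n\neq0$. From $x_{n+1}=\Lambda x_n+J_2y_n$ we get $x_{n+1}=m_nx_n$, where
$$m_n=\Lambda+J_1J_2^2+J_1J_2\Big(\frac{\nu_n}\ell q_n-\ell b_n\Big),\qquad q_1=-\Lambda,\qquad q_{n+1}=-\Lambda+\frac{\omega_{n+1}}{m_n}q_n.\tag{3.7}$$
We shall choose $(s,\xi)$, depending on $N$, so that $\prod_{n\le N}|m_n|\to\infty$ as $N\to\infty$.

***Part 2. Choice of the coordinate and a first bound.*** Let $K$ be an absolute constant, to be fixed in Part 4. For large $N$, put
$$h=\gamma_N^2+\frac1N\sum_{n\le N}b_n,\qquad g=Kh,\qquad\xi=\gamma_N,\qquad s=\frac{\ell g\gamma_N}{\nu_N}.$$
Then $Nh\to\infty$. Also $h=o(\gamma_N)$, because $0<p<\beta$.

We have $\gamma_N\sqrt h=O(N^{-\alpha_*}\sqrt{\log N})$, and the logarithm can be dropped if $\min\{2p,\beta\}<1$. Under the hypothesis of (b), the ratio $\gamma_N\sqrt h/\nu_N$ is therefore bounded. Fix $\ell$ so small that
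$$s^2\le h\ \text{ for all }N,\qquad \ell b_n\le\gamma_n/8\ \text{ for all }n.$$

Put $g_n=\nu_ns/(\ell\gamma_n)=g\,(n/N)^{p-\alpha}$. Since $\alpha\le2p$ and $\alpha\le p+1/2$,
$$g_n\le\frac g{\gamma_N}\gamma_n,\qquad g_n\le g\sqrt{N/n}\qquad(n\le N).\tag{3.8}$$
As $s^2,\xi^2\le h$, we have $J_1J_2=1-i\xi+O(h)$. Writing $\Lambda+J_1J_2^2=1-J_2(1-J_1J_2)$, we obtain
$$m_n=1-i\xi+O(h)+\big(1+O(\sqrt h)\big)\Big(\frac{\nu_n}\ell q_n-\ell b_n\Big),\tag{3.9}$$
with absolute implied constants.

We claim that, for large $N$ and $1\le n\le N$,
$$|q_n|\le2s/\gamma_n,\qquad|\operatorname{Re}m_n-1|\le\gamma_n/4.\tag{3.10}$$
First, $|q_1|\le s$. If the first bound holds at $n$, then $\nu_n|q_n|/\ell\le2g_n$. The second bound follows from (3.8), (3.9), $h=o(\gamma_N)$ and $\ell b_n\le\gamma_n/8$. Since $\gamma_n\le2\gamma_{n+1}$, it implies
$$\frac{\omega_{n+1}}{|m_n|}\le\frac{1-\gamma_{n+1}}{1-\gamma_{n+1}/2}\le1-\frac{\gamma_{n+1}}2 .$$
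Thus $|q_{n+1}|\le s+(1-\gamma_{n+1}/2)\,2s/\gamma_n\le2s/\gamma_{n+1}$. This proves (3.10), and it also shows that $m_n\ne0$.

***Part 3. The phase of the conjugate direction.*** Let
$$q_n^*=\frac{-is}{\gamma_n-i\xi},\qquad\text{so that}\qquad q_n^*=-is+(1-\gamma_n+i\xi)q_n^*.$$
In this part, $o(\cdot)$ refers to $n\to\infty$, uniformly in $N\ge n$.

By (3.8)–(3.10) and $b_n=o(\gamma_n)$, we have $m_n=1-i\xi+o(\gamma_n)$. Since $\xi\le\gamma_n$ and $p<1$,
$$\frac{\omega_{n+1}}{m_n}=1-\gamma_n+i\xi+o(\gamma_n),\qquad\Lambda=is+o(s),$$
$$|q_{n+1}^*-q_n^*|\le s\Big(\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\Big)=o(s).$$
With (3.7) and (3.10), these give
$$q_{n+1}-q_{n+1}^*=(1-\gamma_n+i\xi)(q_n-q_n^*)+o(s).$$

Put $w_n=\gamma_n|q_n-q_n^*|/s$. Then $w_n\le3$, and $w_{n+1}\le(1-\gamma_n/2)w_n+o(\gamma_n)$ for large $n$. Compare $w_n$ with the solution of the corresponding recursion with equality, started at $3$. By Lemma 2.2, there is a sequence $\bar w_n\to0$, independent of $N$, such that $w_n\le\bar w_n$ for $n\le N$.

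***Part 4. Growth.*** Let $u_n=\operatorname{Re}m_n-1$. By (3.10), $\log|m_n|\ge\log(1+u_n)\ge u_n-u_n^2$. By (3.9), with absolute constants,
$$u_n\ge\frac{\nu_n}\ell\operatorname{Re}q_n^*-g_n\big(\bar w_n+O(\sqrt h)\big)-O(h+b_n),\qquad u_n^2=O(g_n^2+h+b_n).$$
Also $g_n\le g/\gamma_N\to0$. Hence there is an absolute constant $M_1>0$ such that
$$\log|m_n|\ge\frac{\nu_n}\ell\frac{s\xi}{\gamma_n^2+\xi^2}-g_n\big(\bar w_n+o(1)\big)-M_1(h+b_n),\tag{3.11}$$
where $o(1)$ now refers to $N\to\infty$, uniformly in $n\le N$.

We sum the three terms of (3.11) over $n\le N$.

- The first term is nonnegative. For $n\ge N/2$ it is at least $g/5$, because $\nu_n\ge\nu_N$ and $\gamma_n\le2\xi$. Its sum is at least $gN/10$.
- The sum of the second term is $o(gN)$, by (3.8) and $\bar w_n\to0$.
- For the third term, $\sum_{n\le N}(h+b_n)\le2Nh$.

With $K=40M_1$, we conclude that
$$\sum_{n\le N}\log|m_n|\ge\big(2M_1-o(1)\big)Nh\to\infty .$$

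***Part 5. The divergent problem.*** Choose $N_1<N_2<\cdots$ so large that the associated pairs $(s_j,\xi_j)$ satisfy $s_j^2\le\delta$ and $\prod_{n\le N_j}|m_n|\ge4^j$. Use these pairs in Part 1, and start from $x_0=x_1=(2^{-j})_{j\ge1}$. Then $\|x_{N_j+1}\|\ge2^j$ for every $j$. □

### 3.3. A method for arbitrary nonnegative conjugate parameters

Theorem 3.2 limits the memory that can be used when $\Gamma_n$ is added to the step. The limit disappears if we record an offset together with the direction and use the pair as a cut.

We place this cut in the projection framework of Haugazeau [11] and Solodov and Svaiter [16]. Aggregating earlier directions is an old idea in subgradient methods [6]. For linear systems, the link between error-minimizing momentum and conjugate gradients is known [21].

Write $Bx=(x,Ax)\in\chi_1\times\chi_2$.

**Algorithm 2**

**Step 0.** Set $x_0=x_1=0$ and $\Psi_0\equiv0$.

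**Step 1.** Choose $\theta_n\in\mathbb R$ and compute
$$\varphi_n=x_n+\theta_n(x_n-x_{n-1}),\qquad u_n=\big(J_{\kappa_n}^{G_1}\varphi_n,\ J_{\kappa_n}^{G_2}A\varphi_n\big),\qquad r_n=B\varphi_n-u_n.$$
Choose $\omega_n\ge0$ and form the affine functions
$$\psi_n(x)=\langle r_n,Bx-u_n\rangle,\qquad\Psi_n=\psi_n+\omega_n\Psi_{n-1}.$$

**Step 2.** Let $x_{n+1}$ be the point of least norm in
$$\Omega_n=\{x:\ \psi_n(x)\le0,\ \Psi_n(x)\le0,\ \langle x_n,x_n-x\rangle\le0\}.$$
In the *full-memory version*, $\Omega_n$ also includes the constraints $\psi_j\le0$ for $j<n$.

The vector $\Gamma_n=-\nabla\Psi_n$ obeys $\Gamma_n=-B^*r_n+\omega_n\Gamma_{n-1}$, the analogue of (1.3). Each iteration evaluates each resolvent once. The basic version projects onto three half-spaces and stores a fixed number of vectors. The full-memory version is a shrinking projection method in the sense of [17].

**Theorem 3.3.** Assume (a1) and (a2). For every bounded $\{\theta_n\}$ and all $\omega_n\ge0$, both versions of Algorithm 2 converge strongly to $z$. If $\theta_n=0$ and $r_n=0$, then $x_k=z$ for all $k\ge n$.

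*Proof.* We follow the standard argument of [11,16]. Monotonicity gives $\psi_n\le0$ on $S$, and hence $\Psi_n\le0$ on $S$. By induction and the characterization of projections, $S\subset\Omega_n$. The third constraint, evaluated at $z$ and at $x_{n+1}$, gives
$$\|x_n-z\|^2\le\|z\|^2-\|x_n\|^2,\qquad\|x_{n+1}-x_n\|^2\le\|x_{n+1}\|^2-\|x_n\|^2.\tag{3.12}$$
Thus $\|x_n\|$ is nondecreasing and at most $\|z\|$, and $x_{n+1}-x_n\to0$.

From $\psi_n(x_{n+1})\le0$ we obtain $\|r_n\|\le\|B\|\|x_{n+1}-\varphi_n\|\to0$. By Lemma 2.1(b), every weak cluster point of $\{x_n\}$ lies in $S$. Hence $\|x_n\|\to\|z\|$, and (3.12) gives $x_n\to z$.

If $\theta_n=0$ and $r_n=0$, then $x_n\in S$. So $\|x_k\|\ge\|z\|$ for $k\ge n$, and (3.12) gives $x_k=z$. □

## 4. Applications

We now show what Algorithm 2 gains on two special classes. Pang [15] proved finite convergence of a supporting half-space method for best approximation when the sets are cones in $\mathbb R^d$ that satisfy an alignment condition. For polyhedra, the following count needs no such condition and no bound on the dimension.

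**Lemma 4.1.** Assume (a1) and (a2), and suppose that
$$Z:=G_1^{-1}(0)\times G_2^{-1}(0)=\{u:\langle a_i,u\rangle\le\sigma_i,\ 1\le i\le m\}.$$
In the full-memory version of Algorithm 2 with $\theta_n\equiv0$, at most $m2^m$ indices $n$ satisfy both $r_n\ne0$ and $u_n=P_ZBx_n$.

*Proof.* For such an index, let $I_n$ be the set of constraints active at $u_n$. The vector $r_n$ is normal to $Z$ at $u_n$, so it lies in the span of $\{a_i:i\in I_n\}$.

Let $j<n$ be two such indices with $I_j=I_n$. Then $\langle r_j,u_n-u_j\rangle=0$, and therefore
$$\langle r_j,r_n\rangle=\langle r_j,Bx_n-u_j\rangle=\psi_j(x_n)\le0 .$$
By Lemma 2.4, each set $I$ occurs at most $2|I|$ times. Finally, $\sum_{I\subset\{1,\dots,m\}}2|I|=m2^m$. □

### 4.1. Split minimization problems

Let $f_1,f_2$ be proper, lower semicontinuous and convex on $\chi_1,\chi_2$. We seek $x\in\operatorname{argmin}f_1$ with $Ax\in\operatorname{argmin}f_2$. This is (1.1) with $G_i=\partial f_i$, and the resolvents are proximal maps. We call a function *polyhedral* if it is the sum of a maximum of finitely many continuous affine functions and the indicator of a polyhedron.

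**Corollary 4.1.** If the split minimization problem is solvable and $\kappa_n\ge\kappa>0$, then Theorems 3.1 and 3.3 apply to it. If, in addition, $f_1$ and $f_2$ are polyhedral, then the full-memory version of Algorithm 2 with $\theta_n\equiv0$ reaches $z$ in finitely many steps.

*Proof.* Only the last claim needs proof. Let $f(x,y)=f_1(x)+f_2(y)$. Then $Z=\operatorname{argmin}f$ is a polyhedron, and $\partial f$ takes finitely many values, each a closed set. So there is $\epsilon>0$ such that $v\in\partial f(u)$ and $\|v\|<\epsilon$ imply $u\in Z$.

We have $r_n/\kappa_n\in\partial f(u_n)$ and $r_n\to0$, so $u_n\in Z$ for large $n$. Monotonicity gives $\langle r_n,u-u_n\rangle\le0$ for $u\in Z$. Hence $u_n=P_ZBx_n$ for large $n$. By Lemma 4.1, some $r_n$ vanishes, and Theorem 3.3 applies. □

### 4.2. Split feasibility problems

Let $C\subset\chi_1$ and $Q\subset\chi_2$ be closed and convex, with $S=C\cap A^{-1}(Q)\neq\emptyset$. This is (1.1) for the normal cones of $C$ and $Q$, whose resolvents are $P_C$ and $P_Q$.

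**Corollary 4.2.** Theorems 3.1 and 3.3 apply to this problem. For Algorithm 2 with $\theta_n\equiv0$, the following also hold.

(a) Let $C$ and $Q$ be affine, with direction spaces $C_0$ and $Q_0$, and put $T=P_{C_0^\perp}+A^*P_{Q_0^\perp}A$. Take the Fletcher–Reeves parameter $\omega_n=\|r_n\|^2/\|r_{n-1}\|^2$, with $\omega_n=0$ when this is undefined. Then the basic version satisfies (2.3). If the spectrum of $T$ lies in $\{0\}\cup[a,a']$ with $a>0$, then
$$\|x_{n+1}-z\|\le2\Big(\frac{\sqrt{a'}-\sqrt a}{\sqrt{a'}+\sqrt a}\Big)^n\|z\|.$$

(b) Let $C$ and $Q$ be described by $m$ linear inequalities in total. Then the full-memory version gives $x_n=z$ for all $n>m2^m$. This bound does not depend on $A$, the dimension or the conditioning.

*Proof.* (a) Put $\mathcal Rx=(P_{C_0^\perp}x,\ P_{Q_0^\perp}Ax)$. Then
$$T=\mathcal R^*\mathcal R,\qquad r_n=\mathcal R(x_n-z),\qquad\psi_n(x)=\langle r_n,\mathcal R(x-z)\rangle.$$
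Suppose that $x_1,\dots,x_n$ are the iterates of Lemma 2.3 and that $r_n\ne0$. Let $x'=x_n+\rho\Gamma_n$, with $\rho>0$, be the next iterate of that lemma.

Orthogonality of the residuals gives $\psi_j(x')=0$ for $j\le n$, and so $\Psi_n(x')=0$. Orthogonality of the directions gives $\langle x_n,x_n-x'\rangle=0$. Thus $x'\in\Omega_n$. For every $x\in\Omega_n$,
$$\langle x',x-x'\rangle=\langle x_n,x-x_n\rangle-\rho\Psi_n(x)\ge0 .$$
Hence $x_{n+1}=x'$, and (2.3) follows by induction. Once a residual vanishes, both sides of (2.3) remain zero.

Since $S=z+\ker T$, we have $z\perp\ker T$. Inserting the usual Chebyshev polynomial in (2.3) gives the stated rate.

(b) Here $u_n=P_ZBx_n$ for every $n$. Apply Lemma 4.1 and Theorem 3.3. □

## 5. Examples

The examples are analytic. We report no numerical experiments.

**Example 5.1.** Take $b_n=\nu_n=1/n$, which is the scaling used in the experiments of [23]. The theorem proved there requires $\omega_n\to0$ and bounded iterates. By Corollary 3.1(b), for any $0<p<1/2$ one may use $\omega_n=1-n^{-p}$. One may also use the truncated Fletcher–Reeves rule
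$$\omega_n=\min\Big\{\frac{\|F_n\varphi_n\|^2}{\|F_{n-1}\varphi_{n-1}\|^2},\ 1-n^{-p}\Big\},$$
with $\omega_n=0$ when the quotient is undefined. By Theorem 3.2, the choice $\omega_n=1-n^{-p}$ with $1/2<p<1$ can produce unbounded iterates.

**Example 5.2.** Let $\chi_1=\chi_2=C=\mathbb R$, $A=1$ and $Q=\{1\}$, so that $z=1$. Algorithm 2 gives $x_2=1$.

Now run Algorithm 1 under (a3) and (1.4). In dimension one, Lemma 3.1 and the definition of $\mu_n$ give $x_{n+1}=y_n$ for large $n$. That is,
$$b_n\ell_n\varphi_n=(\varphi_n-x_{n+1})-\ell_n(\varphi_n-1)+\nu_n\Gamma_n .$$
If $\sum|x_n-1|$ were finite, then $\sum|\varphi_n-1|$ and $\sum|\Gamma_n|$ would be finite too. The right side would then be summable, contradicting $\sum b_n=\infty$. Hence $\sum|x_n-1|=\infty$. So, under the hypotheses of [23], Algorithm 1 does not converge linearly even on this problem.

## 6. Conclusions

The method of Zhang and Ma needs neither a boundedness assumption nor a vanishing conjugate parameter. Under (a1)–(a4), condition (3.4) suffices for strong convergence. For power laws with $0<p<\beta\le1$ it gives the exact threshold exponent. We have not decided the case $\beta=1$, $p\ge1/2$, $\alpha=p+1/2$, and we make no sharpness claim for $p\ge\beta$.

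Using the conjugate direction as a cut admits every nonnegative conjugate parameter. Without inertia, this recovers the conjugate gradient method on affine feasibility problems. With all cuts retained, it also gives finite termination on polyhedral feasibility and minimization problems.
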